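\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\calA{{\mathcal A}}
\def\calB{{\mathcal B}}
\def\calI{{\mathcal I}}
\def\calO{{\mathcal O}}
\def\calP{{\mathcal P}}
\def\calT{{\mathcal T}}
\def\sA{{\mathsf A}}
\def\dH{\dot H}

\title[Discrete Regularity and Rigidity]{Discrete Regularity and Rigidity for Powers of Finite Element Elliptic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\calA$ be a symmetric second order elliptic operator with smooth scalar coefficients and Dirichlet conditions. Let $\calA_h$ be its approximation by Lagrange elements of degree $k$ on quasi-uniform simplicial meshes, and let $\pi_h$ be the $L^2$ projection. In their analysis of time stepping for $\calA_h^\alpha u_h=\pi_hf$, Duan, Lazarov and Pasciak left open when $\|\calA_h^\beta\pi_hf\|\le C\|\calA^\beta f\|$ holds uniformly in $h$ for $\beta>1$.

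We prove that the inequality can hold for all $\beta$ only if $k=1$ and the meshes are asymptotically lattices near every interior point. For the Laplacian on a polygon, meshes on which it holds for all $\beta$ exist if and only if the polygon is a rectangle, an equilateral triangle, or half of an equilateral triangle. Under full elliptic regularity it holds for $\beta\le(k+1)/2$, and this range is best possible in every dimension and degree. For the Laplacian on a polygon, we find the critical exponent of every quasi-uniform family when the polygon is nonconvex, when it has an obtuse angle and $k\ge2$, and when $k\ge9$. Finally, we show that loss of discrete regularity lowers the mesh-uniform order of the time stepping scheme, but only through a term below the finite element error bound.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and problem formulation}

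Fractional powers of elliptic operators are used to model anomalous diffusion. A standard way to approximate them is to take the same power of a finite element operator \cite{BP}. The accuracy of a time stepping method for the resulting algebraic problem depends on how the data are distributed over the discrete spectrum. This paper asks whether smooth data remain smooth in that sense.

Let $\Omega\subset\RR^d$ be a bounded Lipschitz polytope. Let $\calA$ be the operator in $L^2(\Omega)$ given by the form
\[
A(w,\phi)=\int_\Omega \big(a\nabla w\cdot\nabla\phi+a_0w\phi\big)\,dx,\qquad w,\phi\in H^1_0(\Omega),
\]
where $a>0$ and $a_0\ge0$ are smooth on $\overline\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The space with norm $\|v\|_t=\|\calA^{t/2}v\|$ is denoted by $\dH^t$, and $\dH^\infty=\bigcap_t\dH^t$. Note that $C_c^\infty(\Omega)\subset\dH^\infty$.

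Throughout, a \emph{family} is a sequence of conforming simplicial meshes $\calT_h$ of $\Omega$, with $h\to0$, which is quasi-uniform: each element has diameter at most $h$ and contains a ball of radius $\kappa h$. Let $V_h\subset H^1_0(\Omega)$ consist of the continuous piecewise polynomials of degree $k\ge1$. Define $\calA_h$ on $V_h$ by $(\calA_hw,\phi)=A(w,\phi)$, and put $\|v\|_{t,h}=\|\calA_h^{t/2}v\|$. The $L^2$ and Ritz projections onto $V_h$ are $\pi_h$ and $P_h$.

Building on an idea of Vabishchevich \cite{Vab}, Duan, Lazarov and Pasciak \cite{DLP} approximate $\calA_h^{-\alpha}v$, for $0<\alpha<1$ and $v\in V_h$, by the last term $U_N$ of
\begin{equation}\label{scheme}
U_0=\delta^{-\alpha}v,\qquad U_n=r_m\big(\calB(N\delta+(n-1)\calB)^{-1}\big)U_{n-1},\quad n=1,\dots,N .
\end{equation}
Here $\delta>0$ is fixed below the spectrum of $\calA$, $\calB=\calA_h-\delta$, and $r_m$ is the $(m,m)$ Pad\'e approximant of $(1+x)^{-\alpha}$. They prove \cite[Theorem 3.5]{DLP} that, for $N>1$,
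\begin{equation}\label{dlp}
\|\calA_h^{-\alpha}v-U_N\|\le CN^{-\alpha-\gamma}\|\calA_h^\gamma v\|,\qquad 0\le\gamma\le2m-\alpha .
\end{equation}
To use this with $v=\pi_hf$, one would like to have
\begin{equation}\label{main}
\|\calA_h^\beta\pi_hf\|\le C\|\calA^\beta f\|\qquad\hbox{for all }f\in\dH^{2\beta}\hbox{ and all }h .
\end{equation}
We call $\beta\ge0$ \emph{admissible} for the family if \eqref{main} holds. By interpolation, the admissible exponents form an interval. We call a single function $f$ \emph{$\beta$-regular} if
\[
\sup_h\|\calA_h^\beta\pi_hf\|<\infty .
\]
If some $f\in\dH^\infty$ is not $\beta$-regular, then \eqref{main} fails, and it still fails with any norm $\|f\|_t$ on the right.

For $\beta=1/2$, \eqref{main} is the much studied $H^1$ stability of $\pi_h$, see \cite{BX,BY,DST}. Under elliptic regularity it is known for $\beta\le1$, see \cite{Lei} and \cite[Lemma 4.4]{DLP}. The case $\beta>1$ is posed as an open question in \cite[Section 1.3]{DLP}.

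Our analysis links this question to superconvergence. Mesh symmetry is a classical sufficient condition for superconvergence \cite{SSW,BankXu}, and Li \cite{Li} showed that supercloseness to the Lagrange interpolant fails for higher degrees even on uniform meshes. We are not aware of earlier results that derive the structure of a mesh, or of a domain, from an estimate like \eqref{main}.

\subsection{The idea of the analysis}

We magnify the meshes by $1/h$ around a point. In the limit we obtain an infinite mesh, with a projection $\Pi$ and a discrete Laplacian $\sA$, and smooth functions become polynomials. If all $\beta$ are admissible, then $\sA$ acts nilpotently on the projection of each polynomial. A Liouville theorem and analytic continuation then give
\[
\sA\,\Pi e^{i\xi\cdot x}=\ell(\xi)\,\Pi e^{i\xi\cdot x}
\]
for a scalar function $\ell$. Hence $\Pi$ can couple two frequencies only if $\ell$ takes the same value at both. Since $\Pi$ is exponentially localized, this forces the mesh to be periodic, with one node per period.

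At a corner the polynomials are replaced by the singular functions of a sector. The operator induced on them by $\sA$ has homogeneous parts that are differential operators. Comparing these with the lattice found far from the corner restricts the angle.

\subsection{Our contributions}

All results concern quasi-uniform families, as defined above.

\begin{enumerate}[(1)]
\item \emph{Rigidity} (Theorem \ref{t:rigid}). For $k\ge2$ there is a $\beta_0(d,k,\kappa)$ such that, for every family, some $f\in C_c^\infty(\Omega)$ is not $\beta_0$-regular. For $k=1$, all $\beta$ can be admissible only if every interior limit of the magnified meshes is a lattice mesh.

\item \emph{Classification of polygons} (Theorems \ref{t:polygon} and \ref{t:examples}). For the Laplacian on a polygon, there are a degree and a family for which all $\beta$ are admissible exactly when the polygon is a rectangle, an equilateral triangle, or a triangle with angles $\pi/2,\pi/3,\pi/6$.

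\item \emph{Sharp exponents} (Section \ref{s:exp}). If $\dH^{k+1}\subset H^{k+1}(\Omega)$, every $\beta\le(k+1)/2$ is admissible. For each $d$ and $k$ there is a family on the cube for which no larger $\beta$ is admissible. The same barrier applies to every family when $k\ge2^{d+1}+1$. For the Laplacian on a polygon, let $\nu_*$ be the least non-integer value of $\pi/\omega$ over its angles $\omega$. If $k>\nu_*$ or $k\ge9$, every family has critical exponent $(1+\min\{k,\nu_*\})/2$.

\item \emph{Time stepping} (Section \ref{s:time}). Estimate \eqref{dlp} has a converse, so the barriers above cause a real order reduction. Nevertheless, if $\dH^{k+1}\subset H^{k+1}(\Omega)$ and $0\le\gamma\le2m-\alpha$, the error of \eqref{scheme} with $v=\pi_hf$ is at most $C(N^{-\alpha-\gamma}+N^{-\alpha}h^{k+1})\|\calA^\gamma f\|$.
\end{enumerate}

The estimates in the positive direction use known techniques, which we identify where they occur. The main work lies in the necessary conditions.

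\section{Projections on infinite meshes}

A \emph{unit mesh} is a conforming simplicial mesh of a possibly unbounded polyhedral domain $D$ whose elements have diameter at most $1$ and contain balls of radius $\kappa$. Let $V$ be the space of continuous piecewise polynomials of degree $k$ that vanish on $\partial D$ and grow at most polynomially. Let $V_c$ be the subspace of functions with compact support. Functions may be complex valued and are extended by zero. We write $B_R$ for the ball of radius $R$ about $0$.

Let $M$ be the mass matrix and $K$ the stiffness matrix of the Laplacian in the nodal basis. On square summable sequences, $M$ is bounded above and below by constants depending on $d,k,\kappa$. Hence $M^{-1}=c\sum_{n\ge0}(I-cM)^n$ converges geometrically for a suitable $c>0$. Its $n$th term couples only nodes at distance at most $n$, so the entries of $M^{-1}$ decay exponentially (cf.\ \cite{DMS}). For $f$ of polynomial growth and $u\in V$, we can therefore define $\Pi f\in V$ and $\sA u\in V$ uniquely by
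\[
(\Pi f,v)=(f,v),\qquad(\sA u,v)=(\nabla u,\nabla v),\qquad v\in V_c .
\]
Each $\sA^n\Pi$ has a real symmetric kernel $G_n$ with
\begin{equation}\label{kernel}
|G_n(x,y)|\le Ce^{-c|x-y|},
\end{equation}
where $C$ and $c>0$ depend only on $n,d,k,\kappa$.

Two domains will matter. The first is $\RR^d$, where we use the polynomials $\PP$ and the subspaces $\PP_J$ of degree at most $J$. The second is the plane sector
\[
S=\{z=re^{i\theta}:\ r>0,\ 0<\theta<\omega\},\qquad 0<\omega<2\pi .
\]
There we put $\nu=\pi/\omega$ and $w=e^{i\nu\theta}$, and use the span $\calP$ of the functions
\begin{equation}\label{plj}
p_{l,j}=r^{l\nu+2j}(w^l-w^{-l}),\qquad l\ge1,\quad j\ge0 .
\end{equation}
The space $\calP$ is graded by the degree of homogeneity. The span $\calP_{<\rho}$ of the $p_{l,j}$ of degree less than $\rho$ is finite dimensional.

\begin{lemma}\label{l:limit}
\begin{enumerate}[(a)]
\item Consider unit meshes of domains $D_i$ which, in each ball, coincide with $D$ for large $i$. A subsequence converges, element by element, to a unit mesh of $D$. Along it, if $f_i\to f$ pointwise and $|f_i(y)|\le C(1+|y|)^C$, then $\sA_i^n\Pi_if_i\to\sA^n\Pi f$ locally uniformly. The same holds if $\sA_i$ is formed with uniformly bounded coefficients that tend locally uniformly to those of the Laplacian.
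\item $\Pi$ is injective on $\PP$ when $D=\RR^d$, and on $\calP$ when $D=S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each ball meets a bounded number of elements, and these cannot degenerate. A diagonal argument gives the subsequence. The entries of the mass and stiffness matrices converge, and by the series above so do those of the inverse mass matrices. Now (a) follows from the exponential decay and dominated convergence.

For (b), let $p\ne0$ have leading part $p_*$ of degree $\rho$, and take $x\in D$ with $p_*(x)\ne0$. Apply (a) to the mesh translated by $-Rx$ and to the functions $R^{-\rho}p(Rx+y)$, which tend to the constant $p_*(x)$ as $R\to\infty$. The limit domain is $\RR^d$, where the projection preserves constants. Thus $R^{-\rho}\Pi p(Rx)\to p_*(x)$ along a subsequence.
\end{proof}

The next lemma is a Liouville theorem. Its proof uses the compactness method of Avellaneda and Lin \cite{AL}.

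\begin{lemma}\label{l:liouville}
Let $D=\RR^d$.
\begin{enumerate}[(a)]
\item If $\nabla u$ is bounded, $c$ is a constant, and $(\nabla u,\nabla v)=(c,v)$ for all $v\in V_c$, then $c=0$.
\item If $u\in V$ is bounded and $\sA^nu=0$ for some $n$, then $u$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $v$ be the sum of the nodal basis functions with nodes in $B_R$. This gives $c|B_R|=O(R^{d-1})$.

In (b), $\sA u$ is bounded by \eqref{kernel}, so it is constant by induction on $n$. By (a), $\sA u=0$. Suppose that $u$ is not constant. Let $\bar u_R$ be its mean over $B_R$, and let $\Phi(R)^2$ be the mean of $|u-\bar u_R|^2$ over $B_R$. Then $\Phi(R)>0$ for large $R$. The function $u_R(y)=(u(Ry)-\bar u_R)/\Phi(R)$ is discrete harmonic on a mesh of size $1/R$. The interior estimate of Nitsche and Schatz \cite{NS} gives, for large $R$,
\[
\|u_R\|_{H^1(B_{1/2})}\le C\|u_R\|_{L^2(B_1)} .
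\]
So every sequence $R\to\infty$ has a subsequence along which $u_R$ converges weakly in $H^1(B_{1/2})$ and strongly in $L^2(B_{1/2})$. Testing with interpolants of smooth functions shows that the limit is harmonic. Its $L^2$ norm is at most $|B_1|^{1/2}$, so its gradient on $B_{1/4}$ is bounded in terms of $d$. Hence
\[
\limsup_{R\to\infty}\Phi(\epsilon R)/\Phi(R)\le C(d)\,\epsilon,\qquad 0<\epsilon\le1/4 .
\]
For small $\epsilon$ and large $R$, this gives $\Phi(\epsilon^{-j}R)\ge2^j\Phi(R)$ for all $j$. But $\Phi$ is bounded.
\end{proof}

We say that a unit mesh of $\RR^d$ has \emph{order $J$} if some power of $\sA$ annihilates $\Pi\PP_J$. It has \emph{infinite order} if it has order $J$ for all $J$.

\begin{proposition}\label{p:symbol}
If a mesh has order $J$, there are homogeneous polynomials $\ell_j$ of degree $j$, not depending on $J$, such that
\[
\sA\Pi p=\Pi\sum_{j=1}^J\ell_j(-i\nabla)p,\qquad p\in\PP_J .
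\]
In particular, $\sA^{J+1}\Pi\PP_J=0$.
\end{proposition}

\begin{proof}
For $J=0$ this says that $\sA1=0$. Given $\ell_1,\dots,\ell_{J-1}$, put
\[
g_p=\sA\Pi p-\Pi\sum_{j<J}\ell_j(-i\nabla)p,\qquad p\in\PP_J .
\]
Since $g_p=0$ on $\PP_{J-1}$, we have $g_p=g_{p(\cdot-x)}$ for every $x$. Evaluating this at $x$ and using \eqref{kernel}, we see that $g_p$ is bounded. It is annihilated by a power of $\sA$, so it is constant by Lemma \ref{l:liouville}. Thus $p\mapsto g_p$ is a linear functional on $\PP_J$ vanishing on $\PP_{J-1}$. Every such functional has the form $\ell_J(-i\nabla)$.
\end{proof}

We now return to a family on $\Omega$. An \emph{interior limit} is a limit of the meshes $h^{-1}(\calT_h-x_h)$ along a subsequence with $x_h\to x_0\in\Omega$.

If $\Omega$ is a polygon and $\calA=-\Delta$, we may place a corner at the origin so that $\Omega$ agrees with $S$ near it. A \emph{corner limit} is a limit of $h^{-1}\calT_h$ along a subsequence. In this setting $\chi$ denotes a smooth radial cutoff of small support which equals $1$ near $0$. For $p\in\calP$, every $\Delta^n(\chi p)$ lies in $H^1_0(\Omega)$, so $\chi p\in\dH^\infty$.

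\begin{proposition}\label{p:blowup}
\begin{enumerate}[(a)]
\item Suppose that every $f\in C_c^\infty(\Omega)$ is $\beta$-regular. If $J<2\beta$, some interior limit has order $J$. If $J<2\beta-d/2$, every interior limit has order $J$.
\item Let $p\in\calP$ be homogeneous of degree $\rho<2\beta-1$, and let $\chi p$ be $\beta$-regular. Then, in every corner limit, a power of $\sA$ annihilates $\Pi p$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an integer $n\ge\beta$. Since $h^2\calA_h$ is uniformly bounded, a $\beta$-regular $f$ satisfies
\begin{equation}\label{small}
\|(h^2\calA_h)^n\pi_hf\|\le Ch^{2\beta}.
\end{equation}
Take a closed ball $B\subset\Omega$ and $\chi_B\in C_c^\infty(\Omega)$ equal to $1$ near $B$. Let $x_h\in B$ tend to $x_0$, and let $p$ be a homogeneous polynomial of degree $\rho\le J$. By Lemma \ref{l:limit}, along a subsequence defining an interior limit,
\begin{equation}\label{scaled}
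h^{-\rho}\big[(h^2\calA_h)^n\pi_h\big(\chi_B\,p(\cdot-x_h)\big)\big](x_h+hy)\ \to\ a(x_0)^n\sA^n\Pi p(y).
\end{equation}
The functions $\chi_B\,p(\cdot-x_h)$ have bounded coefficients in a fixed basis $\{f_i\}$ of $\chi_B\PP_J$. By \eqref{small}, the left side of \eqref{scaled} has $L^2(dy)$ norm $O(h^{2\beta-\rho-d/2})$. This proves the last claim of (a). The same argument, with $x_h=0$ and the function $\chi p$, proves (b).

For the first claim, let $W_h=\sum_i|(h^2\calA_h)^n\pi_hf_i|^2$. By \eqref{small} and Fubini's theorem, we can choose $x_h\in B$ with
\[
\int e^{-|y|}W_h(x_h+hy)\,dy\le Ch^{4\beta}.
\]
For these points the left side of \eqref{scaled} is $O(h^{2\beta-\rho})$ in $L^2$ on each ball.
\end{proof}

\section{The admissible exponents}\label{s:exp}

\subsection{The range given by elliptic regularity}

\begin{assumption}\label{assume}
For some $\tau\in[1,k+1]$, the space $\dH^\tau$ is continuously embedded in $H^\tau(\Omega)$.
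\end{assumption}

By interpolation, $\dH^t\subset H^t(\Omega)$ then holds for $0\le t\le\tau$. The following theorem comes from iterating the argument of \cite[Lemma 4.4]{DLP}.

\begin{theorem}\label{t:positive}
Under Assumption \ref{assume}, $\|\pi_hf\|_{t,h}\le C\|f\|_t$ for $-1\le t\le\tau$. In particular, every $\beta\le\tau/2$ is admissible.
\end{theorem}

\begin{proof}
For $t=-1$, both norms are suprema of $|(f,\phi)|/\|\phi\|_1$, over $V_h$ and $H^1_0(\Omega)$ respectively. For $t=1$ the bound is the $H^1$ stability of $\pi_h$. Interpolation covers $|t|\le1$.

Let $1<t\le\tau$. The identity $\calA_hP_h=\pi_h\calA$, the inverse inequality, and the usual $H^1$ error bounds for the two projections give
\[
\|\pi_hf\|_{t,h}\le\|P_hf\|_{t,h}+Ch^{1-t}\|(\pi_h-P_h)f\|_1\le\|\pi_h\calA f\|_{t-2,h}+C\|f\|_{H^t(\Omega)} .
\]
So the bound for $t$ follows from the bound for $t-2$.
\end{proof}

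\subsection{The barrier in the interior}

Call a family \emph{layered} if, for each $h$, $\RR^d$ can be divided into slabs of thickness at most $Ch$ by parallel hyperplanes that meet the interior of no element. Every family on an interval is layered, as is every family obtained by splitting the cells of a quasi-uniform rectangular grid into simplices.

For $0<\epsilon\le1/4$, the \emph{$\epsilon$-family} on $(0,1)^d$ is built as follows. Divide the cube into $n^d$ equal cubes. Cut each of them in the $x_1$ direction into three boxes of relative widths $\epsilon$, $1-2\epsilon$, $\epsilon$. Split each box into $d!$ simplices in the standard way.

\begin{theorem}\label{t:interior}
Assume one of the following:
\begin{enumerate}[(i)]
\item $k\ge2^{d+1}+1$;
\item $k\ge3$ and the family is layered;
\item the family is the $\epsilon$-family, with $\epsilon$ sufficiently small in terms of $d$ and $k$.
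\end{enumerate}
Then for every $\beta>(k+1)/2$, some $f\in C_c^\infty(\Omega)$ is not $\beta$-regular.
\end{theorem}

\begin{proof}
Otherwise Proposition \ref{p:blowup} gives an interior limit of order $k+1$. For $p\in\PP_{k+1}$, put $e=p-\Pi p$ and $g=\sA\Pi p+\Delta p$. Both vanish when $p\in\PP_k$. As in the proof of Proposition \ref{p:symbol}, both are bounded and $g$ is constant. Since $e$ is piecewise polynomial, $\nabla e$ is also bounded. We have $(\nabla e,\nabla v)=-(g,v)$ for $v\in V_c$, so $g=0$ by Lemma \ref{l:liouville}(a). Thus
\begin{equation}\label{double}
(e,v)=(\nabla e,\nabla v)=0,\qquad v\in V_c .
\end{equation}
Take $p=x_1^{k+1}$, where in case (ii) the $x_1$ axis is normal to the limiting hyperplanes.

In cases (i) and (ii) there is an $s\in V\cap C^2(\RR^d)$ for which $\eta=p-s$ is bounded. For (i), we use the fact that every simplicial mesh carries a $C^r$ finite element space with shape functions $\PP_k$ when $k\ge2^dr+1$ \cite{HLW}. Let $s$ be the interpolant of $p$ for $r=2$. The interpolation is local and reproduces $\PP_k$, so $\eta$ is bounded. For (ii), select limiting hyperplanes $x_1=t_j$ with $1\le t_{j+1}-t_j\le C$. Let $s$ be the univariate $C^{k-1}$ spline quasi-interpolant \cite{dBF} of $p$, of degree $k$ and with knots $t_j$.

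Now $e-\eta$ and $\Delta\eta$ are bounded members of $V$. Set their nodal values outside $B_R$ to zero and use the results in \eqref{double}. This gives
\[
\int_{B_R}|\nabla e|^2=\int_{B_R}\nabla e\cdot\nabla\eta+O(R^{d-1})=-\int_{B_R}e\,\Delta\eta+O(R^{d-1})=O(R^{d-1}).
\]
But $e\in p+\PP_k$ on each element, so each element contributes at least a fixed positive amount to the left side. This is a contradiction.

In case (iii), translate and dilate the limit so that it is $\ZZ^d$-periodic, with layers bounded by $x_1=0,\pm\epsilon$ modulo $1$. Let $\eta(x_1)$ be the periodic extension from $[0,1]$ of the Bernoulli polynomial of degree $k+1$. Then $p-\eta\in V$, so $e=\eta-\Pi\eta$ is periodic and \eqref{double} holds on the torus.

Let $\zeta(x_1)$ be the periodic $C^1$ function that equals $\eta'$ on $[\epsilon,1-\epsilon]$ and is quadratic on each of $[-\epsilon,0]$ and $[0,\epsilon]$. It is bounded independently of $\epsilon$. Also $\zeta'\in V$, so $(\partial_1e,\zeta)=0$ on the torus. Therefore
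\[
\|\nabla e\|^2=(\nabla e,\nabla\eta)=(\partial_1e,\eta'-\zeta)\le C\epsilon^{1/2}\|\nabla e\| .
\]
A simplex in the thick layer gives a positive lower bound for $\|\nabla e\|$ that is independent of $\epsilon$. This is a contradiction for small $\epsilon$.
\end{proof}

\begin{remark}
For the Laplacian on the cube, odd reflection gives Assumption \ref{assume} with $\tau=k+1$. For every $d$ and $k$, the exponents admissible for all families on the cube are therefore exactly those in $[0,(k+1)/2]$.
\end{remark}

\subsection{The barrier at a corner}

The next argument is related to the pollution effect of corners on the Ritz projection, cf.\ \cite{Wahlbin}.

\begin{theorem}\label{t:corner}
Let $\calA=-\Delta$ on a polygon having a corner where $\nu=\pi/\omega$ is not an integer and $\nu<k$. Then, for every family and every $\beta>(1+\nu)/2$, the function $\chi r^\nu\sin\nu\theta\in\dH^\infty$ is not $\beta$-regular.
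\end{theorem}

\begin{proof}
Let $p=r^\nu\sin\nu\theta$ and suppose that $\chi p$ is $\beta$-regular. In a corner limit, $\sA^n\Pi p=0$ for some $n\ge1$, by Proposition \ref{p:blowup}.

Let $\calI$ denote nodal interpolation. The function $p-\calI p$ and its gradient are $O(r^{\nu-k-1})$ at infinity. Since $\nu<k$, we get $p-\calI p\in H^1_0(S)$. As $\Pi$ is bounded from $L^2(S)$ to $H^1_0(S)$,
\[
e:=p-\Pi p=(I-\Pi)(p-\calI p)\in H^1_0(S).
\]
Because $p$ is harmonic, $(\sA\Pi p,v)=-(\nabla e,\nabla v)$ for $v\in V_c$. Hence $\sA\Pi p\in L^2(S)$. But $\sA$ maps $V\cap L^2(S)$ injectively into itself, so $\sA\Pi p=0$. Thus \eqref{double} holds, and it extends to all $v\in V\cap L^2(S)$.

Let $p_R=\chi(\cdot/R)p$ and $e_R=p_R-\Pi p_R$. The same interpolation bound shows that $e_R\to e$ in $H^1(S)$. The function $\Delta p_R$ vanishes on $\partial S$ and is supported where $r$ is comparable to $R$. Its derivatives of order $k+1$ are $O(R^{\nu-k-3})$. Consequently,
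\[
(\nabla e,\nabla e_R)=(\nabla e,\nabla p_R)=-(e,\Delta p_R-\calI\Delta p_R)\to0 .
\]
So $e=0$ and $p$ is piecewise polynomial. This is false when $\nu$ is not an integer.
\end{proof}

\begin{corollary}
Let $\calA=-\Delta$ on a polygon. Let $\nu_*$ be the least non-integer value of $\pi/\omega$ over its angles, or $\infty$ if there is none, and put
\[
\beta_*=\tfrac12\big(1+\min\{k,\nu_*\}\big).
\]
For every family, all $\beta<\beta_*$ are admissible. If $k>\nu_*$ or $k\ge9$, then for each $\beta>\beta_*$ some $f\in\dH^\infty$ is not $\beta$-regular.
\end{corollary}

\begin{proof}
The embedding $\dH^\tau\subset H^\tau(\Omega)$ holds for $\tau<1+\nu_*$. Near a corner with non-integer $\nu$, this follows from the shift theorem for the Dirichlet Laplacian, which is valid in $H^\tau$ for $\tau<1+\nu$ \cite{Dauge}. Near the other corners it follows by odd reflection. Now apply Theorems \ref{t:positive}, \ref{t:interior}(i) and \ref{t:corner}.
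\end{proof}

The condition $k>\nu_*$ holds for every $k$ on a nonconvex polygon. It holds for every $k\ge2$ if there is an obtuse angle.

\section{Rigidity of meshes and domains}

A \emph{lattice mesh} is a mesh of $\RR^d$ that is invariant under a lattice $\Lambda$ of translations acting transitively on the vertices. Write $E_\xi(x)=e^{i\xi\cdot x}$.

On a lattice mesh with $k=1$, the matrices $M$ and $K$ are convolutions. Their symbols $\widehat M(\xi)$ and $\widehat K(\xi)$ are the integrals of $|\calI E_\xi|^2$ and $|\nabla\calI E_\xi|^2$ over a period. Moreover, $\Pi E_\xi$ is a multiple of $\calI E_\xi$. Hence
\begin{equation}\label{lambda}
\sA\Pi E_\xi=\lambda(\xi)\Pi E_\xi,\qquad \lambda=\widehat K/\widehat M,\qquad0\le\lambda(\xi)\le C|\xi|^2 .
\end{equation}
The \emph{symbol} $\lambda$ is real analytic. It vanishes exactly on the dual lattice $\{\xi:\xi\cdot\Lambda\subset2\pi\ZZ\}$. For a unit mesh, the constant $C$ and each Taylor coefficient of $\lambda$ at $0$ are bounded in terms of $d$ and $\kappa$. Differentiating \eqref{lambda} at $\xi=0$ gives
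\begin{equation}\label{lambdap}
\sA\Pi p=\Pi\,\lambda(-i\nabla)p,\qquad p\in\PP .
\end{equation}
So these meshes have infinite order.

\subsection{Rigidity in the interior}

There are no other meshes of infinite order.

\begin{proposition}\label{p:rigid}
If a unit mesh of $\RR^d$ has infinite order, then $k=1$ and it is a lattice mesh.
\end{proposition}

\begin{proof}
Put $u_\xi=\Pi E_\xi$ and $g_\xi=E_{-\xi}u_\xi$. By \eqref{kernel}, $g_\xi$ and $E_{-\xi}\sA u_\xi$ are real analytic functions of $\xi\in\RR^d$ with values in the bounded continuous functions. Also $g_0=1$.

\emph{Step 1: $u_\xi$ is an eigenfunction.} Proposition \ref{p:symbol} says that, for each $x$,
\[
\sA u_\xi(x)=\Big(\sum_{j\ge1}\ell_j(\xi)\Big)u_\xi(x)
\]
as formal power series in $\xi$. By analyticity, $u_\xi(0)\,\sA u_\xi(x)=\sA u_\xi(0)\,u_\xi(x)$ for all real $\xi$. The open set $\calO=\{\xi:u_\xi(0)\ne0\}$ contains $0$ and has full measure. On it, $\ell(\xi):=\sA u_\xi(0)/u_\xi(0)$ is analytic, $\ell(0)=0$, and
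\begin{equation}\label{eigen}
\sA u_\xi=\ell(\xi)u_\xi .
\end{equation}

\emph{Step 2: the Fourier support of $g_\xi$.} For $\psi\in C_c^\infty(\calO)$, let $\psi^\vee=\int\psi(\eta)E_\eta\,d\eta$. Then $\sA\Pi\psi^\vee=\Pi(\ell\psi)^\vee$. Since the kernels are real and symmetric, for $\xi\in\calO$ we get
\[
\ell(\xi)(u_\xi,\psi^\vee)=(E_\xi,\sA\Pi\psi^\vee)=(u_\xi,(\ell\psi)^\vee).
\]
So the distribution $\widehat u_\xi$ vanishes on $\{\eta\in\calO:\ell(\eta)\ne\overline{\ell(\xi)}\}$. Define
\[
\Gamma=\{\zeta\in\RR^d:\ \ell(\xi+\zeta)=\overline{\ell(\xi)}\hbox{ whenever }\xi,\ \xi+\zeta\in\calO\}.
\]
If $\zeta\notin\Gamma$, there is a ball about $\zeta$ on which $\widehat g_\xi$ vanishes for all $\xi$ in some nonempty open set. By analyticity in $\xi$, it vanishes on that ball for every $\xi$. Therefore
\begin{equation}\label{support}
\operatorname{supp}\widehat g_\xi\subset\Gamma\qquad\hbox{for all }\xi\in\RR^d .
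\end{equation}
Taking $\xi=0$ gives $0\in\Gamma$. So $\ell$ is real, and $\Gamma$ is its group of periods.

\emph{Step 3: the mesh is periodic.} Suppose that $\zeta\in\Gamma$ is nonzero and small. Then $\ell(\zeta)=0$, so $u_\zeta$ is constant by Lemma \ref{l:liouville}. Thus $g_\zeta$ is a multiple of $E_{-\zeta}$, which contradicts $\|g_\zeta-1\|_{L^\infty}<1$. Hence $\Gamma$ is discrete.

By \eqref{support} and the boundedness of $g_\xi$, near each point of $\Gamma$ the distribution $\widehat g_\xi$ is a multiple of a Dirac mass. So $g_\xi$ is invariant under the translations in
\[
\Lambda=\{y\in\RR^d:\ y\cdot\Gamma\subset2\pi\ZZ\}.
\]
As this holds for all $\xi$, these translations commute with $\Pi$ and preserve $V$. They also preserve the mesh, because the union of the element boundaries is the set of points near which some member of $V$ is not smooth. It follows that $\Lambda$ is discrete. Hence $\Gamma$ has rank $d$, and $\Lambda$ and $\Gamma$ are dual lattices.

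\emph{Step 4: there is one node per period.} For $\zeta\in\Gamma$, \eqref{eigen} gives $\sA u_{\xi+\zeta}=\ell(\xi)u_{\xi+\zeta}$ for almost every $\xi$. Letting $\xi\to0$, we find $\sA\Pi E_\zeta=0$. By uniform approximation, $\sA\Pi$ annihilates every continuous $\Lambda$-periodic function. By Lemma \ref{l:liouville}, every periodic member of $V$ is then constant.

The periodization of a nodal basis function equals $1$ on one $\Lambda$-orbit of nodes and $0$ on all others. So there is only one orbit. In particular every node is a vertex, which means $k=1$.
\end{proof}

\begin{theorem}\label{t:rigid}
\begin{enumerate}[(a)]
\item Let $k\ge2$. There is a $\beta_0$, depending only on $d,k,\kappa$, such that for every $\Omega$, $\calA$ and family, some $f\in C_c^\infty(\Omega)$ is not $\beta_0$-regular.
\item Let $k=1$. If every $f\in C_c^\infty(\Omega)$ is $\beta$-regular for all $\beta$, then every interior limit is a lattice mesh.
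\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from Propositions \ref{p:blowup} and \ref{p:rigid}.

For (a), note that order $J$ is equivalent to $\sA^{J+1}\Pi\PP_J=0$, by Proposition \ref{p:symbol}. This condition passes to limits by Lemma \ref{l:limit}. If there were unit meshes of arbitrarily high order, a limit of them would have infinite order, contrary to Proposition \ref{p:rigid}. So there is a $J_0=J_0(d,k,\kappa)$ such that no unit mesh has order $J_0$. By Proposition \ref{p:blowup}, any $\beta_0>J_0/2$ will do.
\end{proof}

In the plane, for example, the conclusion of (b) implies that for small $h$ all vertices in a given compact subset of $\Omega$ have exactly six neighbors.

\subsection{Rigidity of polygons}

In this subsection $\calA=-\Delta$ on a polygon, $k$ is arbitrary, and we assume that
\begin{equation}\label{H}
\hbox{every }f\in\dH^\infty\hbox{ is $\beta$-regular for all }\beta .
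\end{equation}
We fix a corner and a corner limit. The first lemma is a form of the classical corner expansion.

\begin{lemma}\label{l:expand}
Let $\rho>0$ and $t>\rho+2$. For $F\in\dH^t$ there is a $q\in\calP_{<\rho}$ with $|F-\chi q|\le Cr^\rho\|F\|_t$ on $\Omega$.
\end{lemma}

\begin{proof}
Let $\psi$ be a normalized eigenfunction with eigenvalue $s^2$. Comparison with the free heat kernel gives $|\psi|\le Cs$. Near the corner, $\psi$ has the Bessel expansion $\sum_lc_lJ_{l\nu}(sr)\sin l\nu\theta$.

Fix a small $c\le1$, depending on $\Omega$ and $\chi$. The Fourier coefficients on the arc $r=c/s$ satisfy $|c_lJ_{l\nu}(c)|\le Cs$. The power series of the Bessel function gives
\[
J_{l\nu}(cu)/J_{l\nu}(c)=\sum_{j\ge0}c_{l,j}u^{l\nu+2j},\qquad\sum_j|c_{l,j}|\le2 .
\]
Let $q$ collect the terms of $\psi$ of degree less than $\rho$. Then $|\psi-\chi q|\le Cs(sr)^\rho$ for $r\le c/(2s)$. For larger $r$, the functions $\psi$ and $\chi q$ obey this bound separately. Now sum over the eigenfunction expansion of $F$, using the Cauchy--Schwarz inequality and Weyl's law.
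\end{proof}

\begin{lemma}\label{l:L}
There is a linear map $L:\calP\to\calP$ that strictly lowers the degree and satisfies $\sA\Pi p=\Pi Lp$.
\end{lemma}

\begin{proof}
By \eqref{H} and the uniform boundedness principle in the Fr\'echet space $\dH^\infty$, for each $t\ge0$ there is an integer $n\ge t$ such that $\|\pi_hF\|_{2t,h}\le C\|F\|_{2n}$. Given $g\in V_h$, put
\[
F=\calA^{-n}\calA_h^ng,\qquad g'=g-\pi_hF .
\]
Then $\|F\|_{2n}+\|g'\|_{2t,h}\le C\|g\|_{2n,h}$. On a Lipschitz polygon, $H^{3/2}$ regularity and duality show that $\calA^{-1}-\calA_h^{-1}\pi_h$ has norm $O(h)$ on $L^2(\Omega)$. The same is then true of the difference of the $n$th powers, so $\|g'\|\le Ch\|g\|_{2n,h}$. By interpolation, $\|g'\|_{t,h}\le Ch^{1/2}\|g\|_{2n,h}$.

We can repeat this splitting on the remainder. Thus, for any $t$ and $\rho$, there is a $t'$ such that each $g\in V_h$ can be written as
\begin{equation}\label{split}
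g=\pi_hF+g',\qquad\|F\|_t+h^{-\rho}\|g'\|\le C\|g\|_{t',h}.
\end{equation}

Let $p\in\calP$ be homogeneous of degree $\rho$. By \eqref{H}, $g=\calA_h\pi_h(\chi p)$ is bounded in every discrete norm. From \eqref{split} and Lemma \ref{l:expand},
\[
\calA_h\pi_h(\chi p)=\pi_h(\chi q_h+F_h')+g_h',
\]
with $q_h\in\calP_{<\rho}$, $|F_h'|\le Cr^\rho$ and $\|g_h'\|\le Ch^\rho$. Substitute $x=hy$ and multiply by $h^{2-\rho}$. The left side tends to $\sA\Pi p$. The contributions of $F_h'$ and $g_h'$ tend to zero in $L^2$ on each ball.

The functions $h^{2-\rho}q_h(h\,\cdot)$ stay bounded in the finite dimensional space $\calP_{<\rho}$. Otherwise, normalizing them and passing to a limit would give $q\ne0$ with $\Pi q=0$, contrary to Lemma \ref{l:limit}(b). A limit point $q$ satisfies $\sA\Pi p=\Pi q$. It is unique by the same lemma, and we set $Lp=q$.
\end{proof}

Write $L=\sum_{\sigma>0}L_\sigma$, where $L_\sigma$ lowers the degree by exactly the real number $\sigma$. On any given $p$, only finitely many terms are nonzero.

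We need to know that $\calP$ has enough Taylor polynomials. Regard its members as functions of $r$ and a complex variable $w\ne0$. A linear functional of finitely many derivatives at $(1,w)$ has the form $Q(r\partial_r,w\partial_w)$, with $Q$ a polynomial. Its value on $p_{l,j}$ is
\begin{equation}\label{Q}
Q(\rho,l)w^l-Q(\rho,-l)w^{-l},\qquad\rho=l\nu+2j .
\end{equation}
If this vanishes for all $l\ge1$ and $j\ge0$, then for each $l$ it vanishes identically in $\rho$. When $w\ne\pm1$, the sequences $l^iw^l$ and $l^iw^{-l}$, $i\ge0$, are linearly independent, so $Q=0$. Hence
\begin{equation}\label{jets}
\calP\hbox{ realizes every finite Taylor expansion at }(1,w),\qquad w\ne0,\pm1 .
\end{equation}

\begin{lemma}\label{l:far}
Let $x\in S$ and $|x|=1$. For each $\sigma$, the value $L_\sigma p(x)$ depends only on the derivatives of $p$ at $x$ of order at most $\sigma$. Moreover, there is a unit lattice mesh, with symbol $\lambda_x$, such that for each integer $J\ge1$ the part of order $J$ of $p\mapsto L_Jp(x)$ is $\lambda_x^{(J)}(-i\nabla)$. Here $\lambda_x^{(J)}$ is the Taylor term of degree $J$ of $\lambda_x$ at $0$.
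\end{lemma}

\begin{proof}
Translate the mesh by $-Rx$ and take a limit along a sequence $R\to\infty$. This gives a mesh of $\RR^2$, with operators $\sA'$ and $\Pi'$. For $p\in\calP$, let $p^{(i)}$ be its Taylor term of degree $i$ at $x$.

Suppose that $p^{(i)}=0$ for $i<J$, and let $p_R=R^Jp(\cdot/R)\in\calP$. Then $p_R(Rx+y)\to p^{(J)}(y)$, with a uniform polynomial bound. Also
\begin{equation}\label{LpR}
(Lp_R)(Rx+y)=\sum_\sigma R^{J-\sigma}(L_\sigma p)(x+y/R).
\end{equation}
For each nonzero $L_\sigma p$, let $i_\sigma$ be the degree of its first nonzero Taylor term at $x$. Suppose that $\vartheta=\max_\sigma(J-\sigma-i_\sigma)$ is positive. The $\sigma$ attaining this maximum have different $i_\sigma$. So \eqref{LpR}, multiplied by $R^{-\vartheta}$, tends to a nonzero polynomial $q$, again with a uniform polynomial bound. Passing to the limit in $R^{-\vartheta}\sA\Pi p_R=R^{-\vartheta}\Pi Lp_R$ gives $\Pi'q=0$, which is impossible.

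Thus $i_\sigma\ge J-\sigma$. In particular $L_\sigma p(x)=0$ when $\sigma<J$, which proves the first claim. Passing to the limit without the factor $R^{-\vartheta}$, we now get
\[
\sA'\Pi'p^{(J)}=\Pi'q,\qquad q=\sum_{i=1}^J(L_ip)^{(J-i)}\in\PP_{J-1}.
\]
By \eqref{jets}, $p^{(J)}$ can be any homogeneous polynomial of degree $J$. So the limit mesh has infinite order. By Proposition \ref{p:rigid}, $k=1$ and it is a lattice mesh. Let $\lambda_x$ be its symbol. Then \eqref{lambdap} gives $q=\lambda_x(-i\nabla)p^{(J)}$, and evaluation at $y=0$ proves the second claim.
\end{proof}

\begin{theorem}\label{t:polygon}
Let $\calA=-\Delta$ on a Lipschitz polygon $\Omega$, and suppose that \eqref{H} holds for some degree and some family. Then $k=1$, and $\Omega$ is a rectangle, an equilateral triangle, or a triangle with angles $\pi/2,\pi/3,\pi/6$.
\end{theorem}

\begin{proof}
Theorem \ref{t:rigid} gives $k=1$. We shall show that $\nu\in\{2,3,6\}$ at each corner. This makes $\Omega$ convex, with exterior angles in $\{\pi/2,2\pi/3,5\pi/6\}$ adding up to $2\pi$, and only the three listed shapes remain.

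\emph{Step 1: the coefficients of $L_\sigma$.} Fix $\sigma$. By Lemma \ref{l:far} and \eqref{jets}, for $w$ on the open upper unit semicircle there is a unique polynomial $b(w;\cdot,\cdot)$ of degree at most $\sigma$ such that
\begin{equation}\label{b}
L_\sigma p_{l,j}(1,w)=b(w;\rho,l)w^l-b(w;\rho,-l)w^{-l},\qquad\rho=l\nu+2j .
\end{equation}
Given $w_0\ne0,\pm1$, use \eqref{jets} to choose members of $\calP$ whose Taylor polynomials of degree $\lfloor\sigma\rfloor$ at $(1,w_0)$ form a basis. Cramer's rule then expresses the coefficients of $b$ as rational functions of $w$ that are regular at $w_0$. So $b$ is rational in $w$, with finite poles only at $0,\pm1$, and \eqref{b} holds identically. The left side of \eqref{b} changes sign under $w\mapsto1/w$. By uniqueness,
\begin{equation}\label{sym}
b(w;\rho,l)=b(1/w;\rho,-l).
\end{equation}

Expand $b=\sum_{n\le n_0}b_n(\rho,l)w^n$ at $w=\infty$, with $n_0\ge0$. For $l>n_0+|n|$, the coefficient of $w^{l+n}$ in \eqref{b} is $b_n(\rho,l)$. Since $L_\sigma p_{l,j}\in\calP$ has degree $\rho-\sigma$, this coefficient vanishes unless $j-\mu_n$ is a nonnegative integer, where
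\[
\mu_n=(\sigma+n\nu)/2 .
\]
Introduce the variables $X=(\rho+l\nu)/2$ and $Y=(\rho-l\nu)/2$. They are the symbols of $z\partial_z$ and $\bar z\partial_{\bar z}$, they are exchanged by $l\mapsto-l$, and $Y=j$ when $\rho=l\nu+2j$. Write $[Y]_\mu=Y(Y-1)\cdots(Y-\mu+1)$, with $[Y]_\mu=1$ for $\mu\le0$. We have shown that
\begin{equation}\label{divide}
b_n\ne0\quad\Longrightarrow\quad\mu_n\in\ZZ\ \hbox{ and }\ [Y]_{\mu_n}\hbox{ divides }b_n .
\end{equation}

\emph{Step 2: $\nu$ is an integer.} Suppose not. By \eqref{divide}, the indices of the nonzero $b_n$ lie in one coset of $\{n\in\ZZ:n\nu\in2\ZZ\}$. This group is trivial or is generated by an integer at least $3$. So there is a $\zeta\ne\pm1$ of modulus one for which $b(\zeta w)$ is a constant nonzero multiple of $b(w)$. Since $b$ is regular at $\pm\zeta$, it is regular at $\pm1$. It is therefore a Laurent polynomial in $w$.

Now \eqref{sym} gives $b_n(X,Y)=b_{-n}(Y,X)$. By \eqref{divide}, a nonzero $b_n$ is divisible by $[X]_{\mu_{-n}}[Y]_{\mu_n}$. Its degree is at most $\sigma=\mu_{-n}+\mu_n$. So $\mu_{\pm n}\ge0$, and $b_n$ is a constant multiple of this product. As $r^{-\sigma}w^n=z^{-\mu_{-n}}\bar z^{-\mu_n}$, we obtain
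\begin{equation}\label{const}
L_\sigma=\sum_nc_n\,\partial_z^{\mu_{-n}}\partial_{\bar z}^{\mu_n},\qquad c_n=c_{-n}.
\end{equation}

Suppose that the largest $n$ with $c_n\ne0$ is positive. Since $n\nu=\mu_n-\mu_{-n}$ is an integer, $n\ge2$. Put $j=\mu_{-n}$ and apply \eqref{const} to $p_{1,j}=z^{\nu+j}\bar z^j-z^j\bar z^{\nu+j}$. Only the terms with indices $\pm n$ contribute, and
\[
L_\sigma p_{1,j}=c_n\,j!\,[\nu+j]_{\mu_n}\big(z^{(1-n)\nu}-\bar z^{(1-n)\nu}\big).
\]
This is nonzero and of negative degree, so it is not in $\calP$.

Hence only $n=0$ occurs, and each $L_\sigma$ is a multiple of a power of $\Delta$. By Lemma \ref{l:far}, the analytic function $\lambda_x$ is then radial. This is impossible, because its zero set is a lattice.

\emph{Step 3: the symmetries of $\lambda_x$.} Let $\sigma$ be an integer, and let $\tilde b$ be the part of $b$ of degree $\sigma$ in $(X,Y)$. The Taylor coefficients of $\lambda_x$ are bounded uniformly in $x$. So, by Lemma \ref{l:far}, the coefficients of $\tilde b$ are bounded on the upper semicircle. Thus $\tilde b$ has no poles at $\pm1$ and is a Laurent polynomial.

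By \eqref{sym} and \eqref{divide}, a nonzero coefficient $\tilde b_n$ is divisible by both $Y^{\max\{\mu_n,0\}}$ and $X^{\max\{\mu_{-n},0\}}$. As in Step 2, it follows that $\lambda_x^{(\sigma)}(-i\nabla)$ has the form of the right side of \eqref{const}. Since $\mu_n-\mu_{-n}=n\nu$, we conclude that
\begin{equation}\label{dihedral}
\lambda_x\hbox{ is invariant under }z\mapsto\bar z\hbox{ and under rotation by }2\pi/\nu .
\end{equation}
This rotation preserves a lattice, namely the zero set of $\lambda_x$. Since $\nu\ne1$ at a corner, $\nu\in\{2,3,4,6\}$.

\emph{Step 4: $\nu\ne4$.} If $\nu=4$, then after a similarity the vertices of the lattice mesh form $\ZZ^2$, and its symbol $\lambda$ is invariant under rotation by $\pi/2$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the edge vectors of one element $T$, with sum zero. As $T$ contains no lattice points besides its vertices, any two of them form a basis of $\ZZ^2$, and the mesh consists of translates of $\pm T$. With $\{i,i',i''\}=\{1,2,3\}$,
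\[
\widehat M=\frac12+\frac16\sum_i\cos(\xi\cdot\mathbf e_i),\qquad
\widehat K=-2\sum_i(\mathbf e_{i'}\cdot\mathbf e_{i''})\big(1-\cos(\xi\cdot\mathbf e_i)\big).
\]
The $\mathbf e_i$ represent the three nonzero classes of $\ZZ^2$ modulo $2$. Number them so that $\mathbf e_1\equiv(1,0)$ and $\mathbf e_2\equiv(0,1)$. Then
\[
\lambda(0,\pi)=12|\mathbf e_1|^2,\qquad\lambda(\pi,0)=12|\mathbf e_2|^2,
\]
so $|\mathbf e_1|=|\mathbf e_2|$. The equation $|\mathbf e_1|^4-(\mathbf e_1\cdot\mathbf e_2)^2=1$ in integers now shows that $\mathbf e_1$ and $\mathbf e_2$ are orthonormal. In that case $\widehat K=4-2\cos\xi_1-2\cos\xi_2$ is invariant under the rotation and $\widehat M$ is not. This contradiction completes the proof.
\end{proof}

\section{Application to the time stepping scheme}\label{s:time}

In this section $u_h=\calA_h^{-\alpha}\pi_hf$, and $U_N$ is given by \eqref{scheme} with $v=\pi_hf$. We first show that discrete regularity is necessary for a rate that is uniform in $h$.

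\begin{theorem}\label{t:converse}
Let $f\in L^2(\Omega)$. If $\sup_h\|u_h-U_N\|\le CN^{-\alpha-\gamma}$ for all $N>1$, then $f$ is $\beta$-regular for $0\le\beta<\gamma$.
\end{theorem}

\begin{proof}
On an eigenvector of $\calA_h$ with eigenvalue $s$, the scheme multiplies by
\[
s^{-\alpha}\prod_{n=1}^N(1+\theta_n)^\alpha r_m(\theta_n),\qquad\theta_n=\frac{s-\delta}{N\delta+(n-1)(s-\delta)} .
\]
By \cite[Propositions 2.1 and 2.2]{DLP}, $r_m(\theta)\ge c>0$ and $|r_m(\theta)-(1+\theta)^{-\alpha}|\le C\theta^{2m+1}$ for $\theta\ge0$. Since $\theta_n\le1/(n-1)$ for $n\ge2$, the product over $n\ge2$ has a positive lower bound independent of $s$ and $N$. The first factor is at least $c(1+\theta_1)^\alpha$.

So there is a $C_0$ such that the whole product is at least $2$ when $s\ge C_0N$. The component of $\pi_hf$ with eigenvalues in $[C_0N,2C_0N)$ therefore has norm $O(N^{-\gamma})$, uniformly in $h$. Summing over $N=2,4,8,\dots$ proves the claim.
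\end{proof}

For example, take cubic elements on a layered family. By Theorem \ref{t:interior}, no rate better than $N^{-\alpha-2}$ in the exponent can hold uniformly in $h$ for all $f\in C_c^\infty(\Omega)$, however large $m$ is.

The loss is nevertheless small. The proof below uses a device of Baker, Bramble and Thom\'ee \cite{BBT} for parabolic problems. Under Assumption \ref{assume}, the usual duality argument gives
\begin{equation}\label{ritz}
\|(\pi_h-P_h)v\|\le\|v-P_hv\|\le Ch^{\tau'}\|v\|_\tau,\qquad\tau'=\min\{\tau,2\tau-2\}.
\end{equation}

\begin{theorem}
Let Assumption \ref{assume} hold, and let $0\le\gamma\le2m-\alpha$, $f\in\dH^{2\gamma}$ and $N>1$. Then
\[
\|u_h-U_N\|\le C\big(N^{-\alpha-\gamma}+N^{-\alpha}h^{\tau'}\big)\|\calA^\gamma f\| .
\]
The second term can be omitted if $2\gamma\le\tau$.
\end{theorem}

\begin{proof}
For $2\gamma\le\tau$, combine \eqref{dlp} with Theorem \ref{t:positive}. Otherwise let $g$ be the part of the eigenfunction expansion of $f$ with eigenvalues at most $N$. Then $\|f-g\|\le N^{-\gamma}\|\calA^\gamma f\|$. So \eqref{dlp} with exponent $0$ handles $f-g$.

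Choose an integer $n$ with $|n-\gamma|\le1/2$. Repeated use of $P_h=\calA_h^{-1}\pi_h\calA$ gives
\[
\pi_hg=\calA_h^{-n}\pi_h\calA^ng+\sum_{j=0}^{n-1}\calA_h^{-j}(\pi_h-P_h)\calA^jg .
\]
To the first term we apply \eqref{dlp} with exponent $\gamma$, noting that $\|\calA_h^{\gamma-n}\pi_h\calA^ng\|\le C\|\calA^\gamma f\|$ by Theorem \ref{t:positive}. To the $j$th term of the sum we apply \eqref{dlp} with exponent $j\le\gamma$. By \eqref{ritz}, it contributes at most
\[
CN^{-\alpha-j}h^{\tau'}\|\calA^jg\|_\tau\le CN^{-\alpha}h^{\tau'}\|f\|_\tau\le CN^{-\alpha}h^{\tau'}\|\calA^\gamma f\| .\qedhere
\]
\end{proof}

\section{Examples in one and two dimensions}

It remains to show that the domains in Theorem \ref{t:polygon} do occur. Let $\calA=-\Delta$ and $k=1$. For $n\ge2$, consider the following meshes.
\begin{enumerate}[(a)]
\item An interval, divided into $n$ equal parts.
\item An equilateral triangle, divided into $n^2$ equilateral triangles.
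\item Half of an equilateral triangle, with the mesh (b) cut along the altitude.
\item The rectangle $(0,L_1)\times(0,L_2)$, with the mesh cut from the lattice mesh that has a vertex at $0$ and edge vectors $(L_1/n,0)$ and $(\pm L_1/(2n),L_2/n)$.
\end{enumerate}
In (c) and (d), each triangle that is cut is halved along an axis of symmetry. So these are quasi-uniform conforming triangulations, and all new vertices lie on $\partial\Omega$.

\begin{theorem}\label{t:examples}
For the Laplacian and linear elements on each of the families (a)--(d), there is a $C$ such that
\[
\|\calA_h^\beta\pi_hf\|\le C^\beta\|\calA^\beta f\|\qquad\hbox{for all }\beta\ge0,\ f\in\dH^{2\beta}\hbox{ and }h .
\]
\end{theorem}

\begin{proof}
In each case $\Omega$ is a fundamental domain of the group generated by the reflections in its sides. This group preserves the lattice mesh from which $\calT_h$ was cut. Call a function odd if it changes sign under each of these reflections.

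An odd finite element function on the lattice mesh vanishes on $\partial\Omega$, so it restricts to a member of $V_h$. Its values at the interior vertices of $\calT_h$ can be chosen freely, so all of $V_h$ arises in this way. Odd functions are periodic under the translations in the group, and we regard them as functions on the corresponding torus.

The projection $\Pi$ and the discrete Laplacian $\sA$ on this torus commute with the reflections. Odd extension therefore identifies $\pi_h$, $\calA_h$ and $\calA$ with the restrictions of $\Pi$, $\sA$ and $-\Delta$ to odd functions. It multiplies all $L^2$ norms by the same factor. The bound in \eqref{lambda} is invariant under scaling, so on the torus
\[
\|\sA^\beta\Pi f\|=\|\Pi\,\lambda(-i\nabla)^\beta f\|\le\|\lambda(-i\nabla)^\beta f\|\le C^\beta\|(-\Delta)^\beta f\| .\qedhere
\]
\end{proof}

\begin{remark}
In case (a), $\lambda(\xi)=6h^{-2}(1-\cos h\xi)/(2+\cos h\xi)$, and one can take $C=3$. The rates in \cite[Table 2]{DLP}, computed on a uniform mesh of an interval, were read there as evidence against \eqref{main}. The conclusion that \eqref{main} fails in general is correct, but with linear elements it does not fail on those meshes.
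\end{remark}

\begin{remark}
On the square, the usual mesh of squares cut by parallel diagonals does not satisfy \eqref{H}. Its $\widehat K$ is invariant under reflection in an axis and its $\widehat M$ is not, which contradicts \eqref{dihedral}.

Our list of polygons resembles the list of those having a complete set of trigonometric Dirichlet eigenfunctions \cite{McCartin}. That list also contains the right isosceles triangle, which is excluded here by Step 4 of the proof of Theorem \ref{t:polygon}.
\end{remark}

\section{Conclusions}

For Lagrange elements on quasi-uniform simplicial meshes, discrete regularity of all orders forces linear elements and a local lattice structure. For the Laplacian in the plane, it is attainable on exactly three kinds of polygons. In general, elliptic regularity guarantees \eqref{main} only up to $\beta=(k+1)/2$, and a singular corner can impose a lower barrier on every family. These barriers limit the mesh-uniform order of the scheme \eqref{scheme}, although the additional error is at most $N^{-\alpha}$ times the $L^2$ error bound for the Ritz projection.

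Some questions remain. The exponent $\beta_0$ of Theorem \ref{t:rigid} comes from compactness, and we have explicit barriers only in the cases of Section \ref{s:exp}. We have not classified the domains for $d\ge3$, and we have not treated graded meshes.

\end{document}
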